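# Latent Euclidean Embedding with Free Row and Column Effects: Identifiability and Optimal Uniform Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based latent space models display the rows and columns of a data matrix in one Euclidean map. Real rows and columns also differ in their overall response levels, and adding free main effects to the squared-distance model makes its map unidentifiable. We determine when the map survives. The signal is a row effect plus a column effect minus an unknown increasing function of distance, called the kernel. In every dimension $K\ge2$, population configurations with nonempty interior are identified up to one common similarity, apart from exactly two kernels: the square and the logarithm. For every other analytic kernel, taken as known, $(K+1)(K+4)/2$ generic rows and columns already suffice. For noisy $N\times J$ data with $J\le N\le J^{O(1)}$, we give a polynomial-time estimator that recovers all positions simultaneously with error $O(\sqrt{\log J/J})$. It does not know the kernel, the main effects or the latent distributions. A lower bound shows that knowing all three would not improve the rate.

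**Keywords:** relational data, multidimensional unfolding, degree heterogeneity, identifiability, latent space model

## 1 Introduction

Responses of persons to items, votes of legislators on bills, and links in a network are often summarized by a map in which nearby objects are strongly related. Distances in such a map are meaningful only if the data determine them. If the points can be stretched or bent without changing the distribution of the data, the display reflects an arbitrary normalization.

Chen, Chen and Zhang (2026) make this requirement central. They prove uniform recovery of row positions $x_i$ and column positions $z_j$ in the model $\mathbb E y_{ij}=f(\tau-|x_i-z_j|^2)$. They also explain why this model yields a valid map when a factor model does not. Its row and column terms, $-|x_i|^2$ and $-|z_j|^2$, are functions of the positions, and this removes the linear indeterminacy of $x_i^\top z_j$.

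The geometry therefore rests on the premise that position determines overall response level. But students differ in ability, items in difficulty, and nodes in popularity, for reasons unrelated to position. We ask whether a joint map can be valid without that premise, and study
$$
\mathbb E y_{ij}=f(m_{ij}),\qquad m_{ij}=\alpha_i+\beta_j-g(|x_i-z_j|),\tag{1}
$$
with free main effects $\alpha_i,\beta_j$. Three issues arise.

1. **Identifiability.** Only the interaction part of the signal carries geometric information. It is not evident that this part determines the positions, even for $g(r)=r$.
2. **Choice of kernel.** The kernel $g$ is rarely known. A distortion of the map might be offset by changing the kernel and the main effects together.
3. **Uniform recovery and computation.** The signal is generally not of low rank, so double centering and a spectral decomposition do not recover the positions. The likelihood is nonconvex.

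We resolve these issues for $K\ge2$. Theorem 1 shows that the map is identified as soon as
$$
|r\,g''(r)|\ne g'(r)\tag{2}
$$
at a single distance between interior points of the two supports. On connected supports, (2) fails only for the square and the logarithm, and both are unidentifiable. Thus the kernel that makes spectral methods exact is one of just two for which main effects destroy the map. Theorem 2 gives identifiability for finite designs. Theorems 3–5 give a stability inequality, a polynomial-time estimator and a matching lower bound.

### 1.1 Related Literature

Recovery theory for metric unfolding (Schönemann, 1970; Chen, Ying and Zhang, 2021; Chen, Chen and Zhang, 2026) assumes a known response function and no free main effects. For nonlinear links, the last paper obtains the uniform rate $J^{-1/(2K+4)}$ up to logarithms. Arias-Castro, Berenfeld and Kane (2023) prove uniqueness for ordinal unfolding, where each row ranks the columns by distance. Column effects alter those rankings, so that theory does not apply to (1).

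With $g(r)=r$, model (1) is the latent space item response model of Jeon et al. (2021). Its network version is due to Krivitsky et al. (2009), following Hoff, Raftery and Handcock (2002). These papers account for invariance under isometries, but do not prove that it is the only ambiguity. Ma, Ma and Yuan (2020) allow main effects and general kernels, and bound the error of the interaction matrix rather than of the underlying positions. Li et al. (2025) obtain uniform theory for inner-product models.

For unknown kernels without main effects, Huang, Jiradilok and Mossel (2026) estimate distances among $n$ points on a $K$-dimensional manifold at rate $n^{-2/(K+5)}$, up to logarithms. Their geometry is more general than ours, and their data are unipartite. To our knowledge, neither the classification nor an optimal recovery rate was known for (1).

Our proofs use several existing ideas.

- The tensor in Appendix A.2 is that of Ma, Trudinger and Wang (2005) from optimal transport. Kim and McCann (2010) identified it as a curvature, and Wong and Yang (2022) study costs for which this curvature is constant.
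- Passing from local rigidity of a subdesign to global rigidity follows the idea of Tanigawa (2015).
- Our initializer uses the exhaustive sampling of Arora, Karger and Karpinski (1999).
- The compactness argument for a sum of function spaces is related to that of Breiman and Friedman (1985).
- Row-wise refinement on held-out data follows Chen and Li (2024).

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm. For a finite array of scalars or vectors, $\|\cdot\|$ is the root mean square and $\langle\cdot,\cdot\rangle$ the corresponding averaged inner product. A *similarity* is a map $Tx=\lambda Ox+t$ with $\lambda>0$ and $O$ orthogonal. An *infinitesimal similarity* is a field $x\mapsto t+(sI+W)x$ with $s\in\mathbb R$ and $W^\top=-W$. For a kernel $g$ we put $G(w)=g(|w|)$. Throughout, $K\ge2$ is fixed and
$$\delta=\sqrt{\log J/J}.$$
Constants $c,C>0$ do not depend on $N,J$ and may change between occurrences.

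Section 2 describes the model, Section 3 the estimator and Section 4 the results. Section 5 discusses limitations. All proofs are in the appendices.

## 2 Distance-Based Latent Space Models with Main Effects

### 2.1 Model

The link $f$ in (1) is known. Put $\xi_i=(\alpha_i,x_i)$ and $\zeta_j=(\beta_j,z_j)$. The parameter $\omega=(\xi,\zeta,g)$ has three *blocks*, and $M(\omega)=(m_{ij})$ is its signal matrix.

Let $\Gamma$ be the group of triples $\gamma=(T,c_1,c_2)$, where $T$ is a similarity with scale $\lambda$. It acts by
$$
\xi_i\mapsto(\alpha_i+c_1,Tx_i),\qquad \zeta_j\mapsto(\beta_j+c_2,Tz_j),\qquad g\mapsto g(\cdot/\lambda)+c_1+c_2,
$$
and leaves $M$ unchanged. Marking true values by a star, we measure recovery by
$$
d_s=\inf_T\max\Big\{\max_i|T\hat x_i-x_i^*|,\ \max_j|T\hat z_j-z_j^*|\Big\}.
$$
One similarity must align both sets of points.

A kernel is *admissible* if it is $C^\infty$ on $(0,\infty)$ with $g'>0$. It is *non-exceptional* on a set of distances if (2) holds at some $r>0$ in that set.

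### 2.2 Two Exceptional Kernels

For every invertible matrix $A$,
$$
|Ax-A^{-\top}z|^2=|x-z|^2+(|Ax|^2-|x|^2)+(|A^{-\top}z|^2-|z|^2).\tag{3}
$$
For the inversion $\iota(x)=(x-o)/|x-o|^2$,
$$
\log|\iota(x)-\iota(z)|=\log|x-z|-\log|x-o|-\log|z-o|.\tag{4}
$$
In both classical identities, the main effects absorb a transformation that is not a similarity. The logarithmic kernel with $f=\exp$ is the gravity model with power-law decay.

**Remark 1.** The kernels $r^q$ with $0<q\ne2$, $\sqrt{1+r^2}$, $\log(1+r^2)$ and $-e^{-r^2}$ are non-exceptional on every open interval. The restriction $K\ge2$ is needed. On a line with all rows to the right of all columns, one can shift the rows and the kernel together.

## 3 Proposed Methods

### 3.1 Block Descent

Let $F'=f$ and define the quasi-likelihood loss
$$
L(\omega)=\frac1{NJ}\sum_{i,j}\{F(m_{ij})-y_{ij}m_{ij}\}.
$$
Let $\Xi(B)=\{(\alpha,x):|\alpha|\le B,\ |x|\le B\}$. Let $\mathcal G(B)$ consist of all $g\in C^4[0,\infty)$ such that $|g^{(k)}(0)|\le B$ for $0\le k\le4$ and $g^{(4)}$ is $B$-Lipschitz. Put $\Omega(B)=\Xi(B)^N\times\Xi(B)^J\times\mathcal G(B)$. Fitted kernels need not be monotone.

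**Algorithm 1 (Block descent).**

1. **Input:** the data, $K$, $f$, and constants $B\le B'$.
2. **Initialization.** Put $\ell=\lceil\sqrt{\log J}\rceil$ and draw $\ell$ columns uniformly with replacement. Take $1/\ell$-nets of $\Xi(B)$ and of $\mathcal G(B)$, the latter in the supremum norm on $[0,2B]$. Enumerate all assignments of net points to the kernel and to the $\ell$ draws. For each, choose every $\xi_i$ in the net to minimize its loss on the drawn columns. Then choose every $\zeta_j$ in the net to minimize its loss on all rows. Let $\omega_0$ be the candidate with smallest $L$.
3. **Descent.** From $\omega_t$, form three candidates in $\Omega(B')$, each minimizing $L$ over one block as described in Remark 2. Let $\omega_{t+1}$ be the best among these and $\omega_t$.
4. **Output:** the iterate after $\lceil\log^2J\rceil$ steps.

**Remark 2 (Computation).** The row update separates over rows, and each row is searched on a $1/J$-net of $\Xi(B')$. Columns are treated likewise.

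For the kernel update, take $g^{(5)}$ constant on each of $J$ equal subintervals of $[0,2B']$ and zero beyond. Averaging $g^{(5)}$ over these subintervals shows that such splines approximate $\mathcal G(B')$ within $O(1/J)$ on $[0,2B']$. The update is a convex program on a box of dimension $J+5$, which we solve to accuracy $1/J$. When $\|y\|=O(1)$, each update attains its block minimum up to $O(1/J)$.

Rounding spline coefficients gives $\epsilon$-nets of $\mathcal G(B)$ with log-cardinality $O(\epsilon^{-1}\log\epsilon^{-1})$. The initialization therefore has $\exp\{O(\ell\log\ell)\}=J^{o(1)}$ candidates.

### 3.2 Uniform Refinement

Suppose that $\hat g$ and estimates $\hat\zeta_j$, $j\in S$, are available. Let $\bar z$ and $\hat\Sigma$ be the mean and covariance of these $\hat z_j$. Define the *core*
$$
\mathcal C=\{j\in S:\ |\hat z_j-\bar z|\le\lambda_{\min}(\hat\Sigma)/(4B')\}.
$$
To *locate* a row from $S$, minimize its loss on the columns in $\mathcal C$ over a $1/J$-net of $\Xi(B')$. Columns are located from rows in the same way. The core avoids extreme distances, where the kernel is poorly estimated.

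**Algorithm 2 (Uniform recovery).**

1. Split the rows by index into nearly equal groups $I_1,I_2$, and the columns into $J_1,J_2,J_3$.
2. Run Algorithm 1 on $I_1\times J_1$, and keep its kernel fixed from then on.
3. Locate $J_2$ from $I_1$, then $I_2$ from $J_2$, then $J_1$ and $J_3$ from $I_2$, and finally $I_1$ from $J_3$.
4. **Output:** the estimates from step 3.

Each of the six blocks of data is used exactly once, and all estimates share one coordinate system.

## 4 Theoretical Guarantees

### 4.1 Identifiability

**Theorem 1 (Classification).** *Let $g$ be admissible. Let $X,Z\subset\mathbb R^K$ have nonempty interiors, and let $R$ be the set of distances between their interior points.*

*(a) Suppose $g$ is non-exceptional on $R$. Let $\tilde g:[0,\infty)\to\mathbb R$ be $C^4$ on $(0,\infty)$. Suppose maps $\phi:X\to\mathbb R^K$, $\psi:Z\to\mathbb R^K$ and real functions $a,b$ satisfy*
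$$
\tilde g(|\phi(x)-\psi(z)|)=g(|x-z|)+a(x)+b(z)\qquad(x\in X,\ z\in Z,\ x\neq z).\tag{5}
$$
*Then there is a similarity $T$ with $\phi=T$ on $X$ and $\psi=T$ on $Z$.*

*(b) Suppose $X,Z$ are bounded, open and connected, and (2) fails on $R\setminus\{0\}$. Then $g$ equals $c_0+c_1r^2$ or $c_0+c_1\log r$ there, and the conclusion of (a) is false.*

**Remark 3.** Part (a) does not require $\phi,\psi,a,b$ to be continuous or even measurable. The supports may be disjoint or disconnected, and the competing kernel need not be monotone.

**Theorem 2 (Finite designs).** *Let $g$ be admissible, real analytic on $(0,\infty)$, and of neither form in Theorem 1(b). Give $g(0)$ any real value. Suppose $N,J\ge(K+1)(K+4)/2$. For Lebesgue-almost every $(\xi,\zeta)$, the equality $M(\tilde\xi,\tilde\zeta,g)=M(\xi,\zeta,g)$ implies that $\tilde x_i=Tx_i$ and $\tilde z_j=Tz_j$ for all $i,j$ and one similarity $T$.*

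In particular, nine persons and nine items generically identify the planar Euclidean map of Jeon et al. (2021). Their positive distance weight is absorbed by the scale.

### 4.2 Configuration Recovery

Let $J\to\infty$ with $J\le N\le J^{O(1)}$, keeping $\mu,\nu,g^*,f$ and $B$ below fixed.

**Assumption 1.**

1. The $x_i^*$ and $z_j^*$ are independent samples from laws $\mu$ and $\nu$ on bounded open convex sets $U$ and $V$. Their densities are bounded, and bounded away from zero on compact subsets of $U$ and $V$.
2. Almost surely $\omega^*\in\Omega(B)$. The kernel $g^*$ is admissible and non-exceptional on $R=\{|x-z|:x\in U,z\in V\}$.
3. The link is $C^1$ with $f'>0$. Given $\omega^*$, the errors $\varepsilon_{ij}=y_{ij}-f(m^*_{ij})$ are independent, centered and uniformly sub-exponential.

The main effects may depend on the positions in any way. For a parameter $\omega$, write $h=g-g^*$, $r_{ij}=|x_i^*-z_j^*|$, and
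$$
e(\omega)=\|M(\omega)-M^*\|,\qquad \mathcal D(\omega)=\|\xi-\xi^*\|+\|\zeta-\zeta^*\|+\|h(r_{ij})\|.
$$

**Theorem 3 (From signal to configuration).** *Under Assumptions 1.1 and 1.2, for every $B_1$ there are a constant $C$ and a compact set $\Gamma(B_1)\subset\Gamma$ with the following property. With probability tending to one, every $\omega\in\Omega(B_1)$ admits $\gamma\in\Gamma(B_1)$ such that*
$$
\mathcal D(\gamma\omega)\le C\{e(\omega)+\delta\}.
$$

**Remark 4.** Chen, Chen and Zhang (2026) assume a local Jacobian bound and a global separation condition for their model. For (1), Theorem 3 derives both kinds of control from the scalar condition (2).

**Theorem 4 (Uniform recovery).** *Under Assumption 1, let $B'$ be any sufficiently large constant. Algorithm 2 runs in time polynomial in $NJ$, with exponent depending only on $K$. With probability tending to one, there is $(T,c_1,c_2)\in\Gamma$ such that, for all $i,j$,*
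$$
|T\hat x_i-x_i^*|+|T\hat z_j-z_j^*|+|\hat\alpha_i+c_1-\alpha_i^*|+|\hat\beta_j+c_2-\beta_j^*|\le C\sqrt{\log J/J}.
$$

**Theorem 5 (Lower bound).** *Under Assumption 1, take zero main effects and unit-variance Gaussian, Bernoulli or Poisson responses with the canonical link. There is $c>0$ such that every sequence of estimators satisfies*
$$
\Pr\big(d_s<c\sqrt{\log J/J}\big)\to0.
$$
*This holds even if the estimators know $g^*,\mu,\nu$, the main effects and all column positions.*

**Remark 5 (Unipartite data).** Suppose $m_{ij}=\alpha_i+\alpha_j-g(|x_i-x_j|)$ for $i<j\le N$. The block between two halves of the nodes follows (1) with $\mu=\nu$. Under the same assumptions, Theorem 4 recovers all nodes at rate $\sqrt{\log N/N}$.

## 5 Discussion

A joint Euclidean map remains identifiable under free main effects for all but two kernels. Under Assumption 1, estimating the kernel and the main effects costs only a constant factor in uniform error.

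Theorem 1 also applies to multipartite data. Suppose each observed block has its own main effects and its own non-exceptional kernel, and all supports have nonempty interior. Blocks sharing an object type must share their similarity, so a connected block pattern identifies the whole configuration.

There are several limitations. The constants come from compactness arguments and depend on $\mu,\nu,g^*$. We do not quantify their growth near the exceptional kernels. The initializer establishes polynomial complexity, but we make no claim about its practical speed and report no experiments. The design size in Theorem 2 is sufficient and may not be minimal.

## Appendix A. Proofs for Identifiability

Put $r=|x-z|$, $\mathbf e=(x-z)/r$ and
$$\Lambda(x,z)=(1,-g'(r)\mathbf e)\in\mathbb R^{K+1}.$$
The Hessian of $G$ has eigenvalue $g''$ along $\mathbf e$ and $g'/r$ on $\mathbf e^\perp$. Since $K\ge2$, a polynomial that vanishes on an open piece of a sphere vanishes on the whole sphere.

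### A.1 Radial Functions

**Lemma 1.** *Let $g$ be admissible, and let $U_0,V_0$ be nonempty open convex sets.*

*(a) For any $x$, the vectors $\Lambda(x,z)$, $z\in V_0\setminus\{x\}$, span $\mathbb R^{K+1}$.*

*(b) If $k\in C^1(0,\infty)$ and $k(|x'-z|)-g(|x-z|)$ is constant on $V_0\setminus\{x,x'\}$, then $x'=x$.*

*(c) Suppose $a,b$ are locally integrable, and so is $k$ on the positive distances. If $k(|x-z|)=a(x)+b(z)$ almost everywhere on $U_0\times V_0$, then all three functions are almost everywhere constant.*

*Proof.* (a) Let $z$ range over an open piece of a sphere centered at $x$. Then $g'(r)\mathbf e$ ranges over an open piece of a sphere, which lies in no affine hyperplane.

(b) Differentiation shows that $z-x$ and $z-x'$ are parallel on an open set.

(c) Apply $\partial_x\partial_z$ in the sense of distributions. The Hessian of $k(|w|)$ vanishes on the connected open set $(U_0-V_0)\setminus\{0\}$. An affine function that is radial on an open set is constant. ∎

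### A.2 Curvature Invariants

Let $c(x,z)$ be $C^4$ with invertible mixed Hessian. Put $P=\nabla_xc$ and $H=\nabla_x^2c$. For fixed $x$, the map $z\mapsto P$ is locally invertible, so $H$ is a function of $P$. With $\partial_k=\partial/\partial P_k$, define an operator on symmetric matrices and a matrix by
$$
\mathcal S[E]=\sum_{k,l}E_{kl}\,\partial_k\partial_lH,\qquad \mathcal Q_{ik}=\sum_j\partial_k\partial_jH_{ij}.
$$
An *invariant* $\sigma[c](x,z)$ is any coefficient of the characteristic polynomial of $\mathcal S$ or of $\mathcal Q$. It is a smooth function of the derivatives of $c$ of order at most four at $(x,z)$.

**Lemma 2.** *(a) Suppose $\tilde c(\phi(x),\psi(z))=c(x,z)+a(x)+b(z)$, where all functions are $C^4$ and $\phi,\psi$ are local diffeomorphisms. Then $\sigma[c](x,z)=\sigma[\tilde c](\phi(x),\psi(z))$. In particular, for $c=g(|x-z|)$ each invariant is a function $\sigma_g(r)$.*

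*(b) Let $g\in C^4$ satisfy $g'g''\ne0$ on an open interval. If all $\sigma_g$ are constant there, then $g$ is $c_0+c_1r^2$ or $c_0+c_1\log r$. In the second case $\mathcal S$ has a nonzero eigenvalue.*

*Proof.* (a) Fix $x$ and put $A=D\phi(x)^\top$. The chain rule gives $P=A\tilde P-\nabla a$, and $H-A\tilde HA^\top$ is affine in $\tilde P$. Two derivatives in $P$ remove the affine term. Hence
$$
\mathcal S[E]=A\,\tilde{\mathcal S}[A^{-1}EA^{-\top}]A^\top,\qquad \mathcal Q=A\tilde{\mathcal Q}A^{-1}.
$$
Both relations are conjugations. Applying this to isometries gives the last claim.

(b) Changing the sign of $g$ only changes the signs of $\mathcal S$ and $\mathcal Q$, so assume $g'>0$. Use $p=g'(r)=|P|$ as the variable, and write
$$
H=\rho(p)I+n(p)PP^\top/p,\qquad \rho=p/r,\qquad \rho+pn=g''(r).
$$
Differentiating $\rho=p/r$ and using $dp/dr=\rho+pn$ gives
$$
\rho'(\rho+pn)=\rho n.\tag{6}
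$$

Take a unit vector $t\perp\mathbf e$ and put $E=\mathbf et^\top+t\mathbf e^\top$. At $P=p\mathbf e$ we have $\partial_tH=n(p)E$, so $\mathcal S[E]=2n'E$. Also $\sum_j\partial_jH_{ij}=w(p)P_i/p$ with $w=\rho'+pn'+Kn$, so $\mathcal Qt=(w/p)t$.

If the characteristic polynomials are constant, the continuous eigenvalues $2n'$ and $w/p$ are constant. Therefore
$$
n=n_0+n_1p,\qquad \rho=\rho_0+\rho_1p+\rho_2p^2,\qquad \rho_1=-Kn_0.
$$
The coefficients of $1$, $p$ and $p^3$ in (6) give
$$
\rho_0(\rho_1-n_0)=0,\qquad \rho_1^2=\rho_0(n_1-2\rho_2),\qquad \rho_2(2\rho_2+n_1)=0.
$$
If $\rho_0\ne0$, these successively give $n_0=\rho_1=0$, $n_1=2\rho_2$ and $\rho_2=0$. Then $g'=\rho_0r$.

If $\rho_0=0$, then $\rho_1=0$, and $\rho_2\neq0$ because $\rho>0$. Then $g'=1/(\rho_2r)$, and $\mathcal S$ has the eigenvalue $2n_1=-4\rho_2\ne0$. ∎

### A.3 Proof of Theorem 1

For (b), the continuous function $rg''/g'$ takes values in $\{-1,1\}$ on the interval $R\setminus\{0\}$. It is thus constant, which gives the two forms. Identities (3) and (4), with $o$ outside the supports, provide the alternatives.

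For (a), choose disjoint open balls $U_0\subset X$ and $V_0\subset Z$ such that (2) holds at all distances between them. After shrinking, one of the following holds on these distances:

- **Case I:** $g''$ never vanishes.
- **Case II:** $g''$ vanishes identically.

Both cases persist when the balls are shrunk, which we do freely.

**Step 1: reduction to smooth maps.** By Lemma 1(a), there are $z_0,\dots,z_K\in V_0$ such that, after shrinking $U_0$,
$$
\Pi(x)=\big(G(x-z_k)-G(x-z_0)+b(z_k)-b(z_0)\big)_{k=1}^K
$$
is a diffeomorphism on $U_0$. By (5), $\tilde\Pi\circ\phi=\Pi$, where
$$
\tilde\Pi(w)=\big(\tilde G(w-\psi(z_k))-\tilde G(w-\psi(z_0))\big)_{k=1}^K.
$$
This map is $C^4$ off the points $\psi(z_k)$. By Sard's theorem, the images of these points and of the critical points form a null set. That set is $\sigma$-compact, hence meagre. All other points are covered by countably many open sets $W_l$, avoiding the $\psi(z_k)$, on which $\tilde\Pi$ is a diffeomorphism.

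By Baire's theorem, some set $\{x\in U_0:\phi(x)\in W_l\}$ is dense in a ball. After shrinking $U_0$, the map $\phi$ therefore agrees on a dense set $X_1\subset U_0$ with the $C^4$ diffeomorphism $\phi_1=(\tilde\Pi|_{W_l})^{-1}\circ\Pi$. Taking $z=z_0$ in (5) shows that $a$ agrees on $X_1$ with a $C^4$ function $a_1$.

Obtain $\psi_1,b_1$ and a dense set $Z_1\subset V_0$ in the same way. Shrink the balls until $\phi_1(U_0)$ and $\psi_1(V_0)$ are disjoint. By continuity, (5) holds for $\phi_1,\psi_1,a_1,b_1$ on all of $U_0\times V_0$.

**Step 2: $r$ is a function of $\tilde r=|\phi_1(x)-\psi_1(z)|$.** In Case I the mixed Hessian of $g(|x-z|)$ is invertible, and by (5) the same holds for $\tilde g$. By Lemma 2(b), some $\sigma_g$ is nonconstant. Shrink the balls so that $\sigma_g'\ne0$. Lemma 2(a) gives $r=\sigma_g^{-1}(\sigma_{\tilde g}(\tilde r))$.

In Case II both mixed Hessians are singular. Thus $\tilde g'\tilde g''=0$, and $(\tilde g')^2$ is constant on the range of $\tilde r$. Differentiating (5) in $x$ gives
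$$
\big|D\phi_1(x)^{-\top}\{g'\mathbf e+\nabla a_1(x)\}\big|^2=(\tilde g')^2,
$$
where $g'$ is a positive constant. For fixed $x$ this holds on an open set of unit vectors $\mathbf e$, hence for all of them. Comparing $\mathbf e$ with $-\mathbf e$ gives $\nabla a_1=0$. Likewise $\nabla b_1=0$. Since $g$ is injective, (5) now determines $r$ from $\tilde r$.

**Step 3: the smooth maps are one similarity.** On small balls we have
$$
|\phi_1^{-1}(\tilde x)-\psi_1^{-1}(\tilde z)|^2=k(|\tilde x-\tilde z|)
$$
for some function $k$. The left side shows that $k$ is $C^4$ with $k'k''\neq0$. By Lemma 2(a), $k$ has the invariants of $r^2$, for which $\mathcal S$ and $\mathcal Q$ vanish. Lemma 2(b) gives $k=c_0+c_1r^2$ with $c_1\ne0$.

The mixed derivative of the display gives $(D\phi_1^{-1})^\top D\psi_1^{-1}=c_1I$. Both inverse maps are therefore affine, say $A\tilde x+t$ and $A'\tilde z+t'$. Comparing coefficients gives $A^\top A=A^\top A'=c_1I$ and $A^\top(t-t')=0$. Hence $\phi_1$ and $\psi_1$ equal one similarity $T$, with scale $\lambda$.

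**Step 4: extension to all points.** Lemma 1(c), applied to $\tilde g(\lambda r)-g(r)$, shows that $a_1,b_1$ are constant. Fix any $x\in X$ and put $x'=T^{-1}\phi(x)$. By (5), $\tilde g(\lambda|x'-z|)-g(|x-z|)$ is constant on $(Z_1\cap V_0)\setminus\{x\}$, hence on $V_0\setminus\{x,x'\}$. Lemma 1(b) gives $x'=x$. The same argument applies to $\psi$. ∎

### A.4 Infinitesimal Identifiability

**Lemma 3.** *Let $g$ be admissible and non-exceptional on the distances between open convex sets $U_0,V_0$. Let $\mathsf u=(a,u)$, $\mathsf v=(b,v)$ and $k$ be locally integrable as in Lemma 1(c), with*
$$
\Lambda(x,z)\cdot\mathsf u(x)+\Lambda(z,x)\cdot\mathsf v(z)=k(|x-z|)\quad\text{a.e. on }U_0\times V_0.\tag{7}
$$
*Then, almost everywhere, $a$ and $b$ are constant, $u$ and $v$ equal one infinitesimal similarity $x\mapsto t+(sI+W)x$, and $k(r)=a+b-srg'(r)$.*

*Proof.* Work first on small disjoint balls $U_1,V_1$ in Case I or II. Integrate (7) in $z$ against $K+1$ smooth bump functions $\chi_l$. By Lemma 1(a), they can be chosen so that the vectors $\int\chi_l(z)\Lambda(x,z)\,dz$ are independent for $x$ in a small ball. All other terms become smooth in $x$, the term with $k$ being a convolution. Thus $\mathsf u$ is smooth on a small ball. The same holds for $\mathsf v$, and then for $k$.

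Put $\dot r=\mathbf e\cdot(u(x)-v(z))$, so that (7) reads $g'(r)\dot r+k(r)=a+b$. We claim that $\dot r$ is a function of $r$ on smaller balls.

In Case I, let $r_\epsilon=|x+\epsilon u(x)-z-\epsilon v(z)|$ and $c_\epsilon=(g+\epsilon k)(r_\epsilon)-\epsilon(a+b)$. The derivative of $c_\epsilon$ at $\epsilon=0$ vanishes identically. So does that of $\sigma[c_\epsilon]=\sigma_{g+\epsilon k}(r_\epsilon)$, which gives
$$
\sigma_g'(r)\dot r+\partial_\epsilon\sigma_{g+\epsilon k}(r)|_{\epsilon=0}=0.
$$
By Lemma 2(b) we may choose $\sigma$ and shrink the balls so that $\sigma_g'\ne0$. The claim follows.

In Case II, differentiate (7) in $x$ along $\mathbf e$ to get
$$g'\,\mathbf e^\top Du(x)\mathbf e+k'(r)=\mathbf e\cdot\nabla a(x).$$
For fixed $x$ and $r$ this extends to all unit vectors. Its odd part gives $\nabla a=0$. Likewise $\nabla b=0$, and the claim follows.

Thus $(x-z)\cdot(u(x)-v(z))=k_1(|x-z|)$ for a smooth $k_1$. Two derivatives in $x$ and two in $z$ annihilate the left side. So $k_1(|w|)$ is locally a radial polynomial of degree at most three, and equals $c_0+s|w|^2$. One mixed derivative gives $Du(x)^\top+Dv(z)=2sI$, so $u,v$ are affine. Comparing coefficients shows that they equal one infinitesimal similarity.

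Subtract this field from $u$ and $v$, and add $srg'(r)$ to $k$. Equation (7) is preserved. Now $u=0$ on $U_1$ and $v=0$ on $V_1$, and $a,b$ are constant there by Lemma 1(c). For almost every $x\in U_0$, (7) then says that $(x-z)\cdot u(x)$ is a function of $|x-z|$ for almost every $z\in V_1$. This forces $u(x)=0$. Similarly $v=0$ on $V_0$. Lemma 1(c) finishes the proof. ∎

### A.5 Proof of Theorem 2

By analyticity, $g$ is non-exceptional on every open interval. The map $\Phi_{N,J}(\xi,\zeta)=M(\xi,\zeta,g)$ is analytic on the connected open set $\mathcal O$ where no $x_i$ equals any $z_j$. It is invariant under isometries and under $(\alpha,\beta)\mapsto(\alpha+c,\beta-c)$. This group has dimension $t_K=K(K+1)/2+1$.

Call a point of $\mathcal O$ *generic* if the following hold.

- Its positions are distinct, and $x_1,\dots,x_{K+1}$ are affinely independent.
- Every $D\Phi_{n,n'}$ with $n\le N$, $n'\le J$ has its maximal rank over $\mathcal O$.
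- For each $i$, the vectors $\Lambda(x_i,z_j)$, $j\le K+1$, are independent, and likewise with rows and columns exchanged.

By Lemma 1(a) and analyticity, generic points form an invariant open set of full measure. By the last condition, each row is locally determined by its first $K+1$ entries once those columns are fixed, and likewise for columns.

**Step 1: local identifiability.** Let $\kappa_n$ be the generic nullity of $D\Phi_{n,n}$. For $n=K+1$, the derivative in the row parameters is onto, so
$$\kappa_{K+1}=(K+1)^2=t_K+K(K+3)/2.$$
For $n\ge K+1$, restricting null vectors from size $n+1$ to size $n$ is injective. Hence $t_K\le\kappa_{n+1}\le\kappa_n$.

Suppose $\kappa_{n+1}=\kappa_n$, so that restriction is bijective at every generic point. Fix such a point and a null vector of its $n\times n$ part. Let the last row position $x$ and last column position $z$ vary in small balls. The extension of the null vector has a new row component $\mathsf u(x)$, which depends smoothly on $x$ alone, and similarly a new column component $\mathsf v(z)$. They satisfy (7) with $k=0$.

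Lemma 3 gives $srg'(r)=a+b$. Since $g$ is not logarithmic, $s=0$ and $a+b=0$. After subtracting a motion of the invariance group, $\mathsf u=\mathsf v=0$. Each old row component is then orthogonal to $\Lambda(x_i,z)$ for all $z$ in a ball, so it vanishes. The same holds for columns. Thus $\kappa_n=t_K$.

The nullity therefore decreases strictly until it equals $t_K$. It does so by
$$n=K+1+K(K+3)/2=(K+1)(K+4)/2-1.$$
Adding rows or columns does not increase it. Hence both $D\Phi_{N-1,J-1}$ and $D\Phi_{N,J}$ have generic nullity $t_K$.

**Step 2: alternatives persist under perturbation.** Every group orbit meets the subspace
$$
\mathcal A=\{\alpha_1=0,\ x_1=0,\ x_{k+1}\in\mathbb R^k\times\{0\}\text{ for }1\le k<K\},
$$
which has codimension $t_K$. It suffices to compare points of $\mathcal A$. At generic points no nonzero group motion is tangent to $\mathcal A$, because a triangular skew-symmetric matrix is zero. So $\Phi=\Phi_{N,J}|_{\mathcal A}$ is an immersion there. The same holds for $\Phi_{N-1,J-1}$ on its corresponding subspace.

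Since $\mathcal O\cap\mathcal A$ is connected, the nongeneric set $\mathcal Z\subset\mathcal A$ is null. The map $\Phi$ is locally Lipschitz on each of the finitely many sets defined by a pattern of coincidences $x_i=z_j$. Thus $\Phi(\mathcal Z)$ has zero Hausdorff measure in dimension $\dim\mathcal A$.

Cover the generic points by countably many open sets $W_l$ on which $\Phi$ is an analytic embedding. Almost every $\omega\in\mathcal A$ has two properties. First, $\Phi(\omega)\notin\Phi(\mathcal Z)$. Second, whenever $\Phi(\omega)\in\Phi(W_l)$, a whole neighborhood of $\omega$ maps into $\Phi(W_l)$. For the second property, pull back local analytic equations of $\Phi(W_l)$ by $\Phi$. Locally, they vanish either identically or on a null set.

Fix such a generic $\omega$, and any $\tilde\omega\in\mathcal A$ with the same signal. Then $\tilde\omega$ lies in some $W_l$. The map $\Psi=(\Phi|_{W_l})^{-1}\circ\Phi$ is analytic near $\omega$, preserves the signal, and sends $\omega$ to $\tilde\omega$.

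**Step 3: conclusion.** Vary only $x_N$ and $z_J$ in small balls. The leading $(N-1)\times(J-1)$ submatrix is unchanged. By local injectivity, so are the corresponding parameters of $\Psi$. The last row of $\Psi$ then depends only on $x_N$, and its last column only on $z_J$.

We obtain (5) with $\tilde g=g$, where $X$ is the first ball together with $x_1,\dots,x_{N-1}$, and $Z$ is defined similarly. Theorem 1(a) gives the result. ∎

## Appendix B. Proofs for Stability

From now on $\Lambda$ is defined from $g^*$. The set $R$ is an interval, relatively open in $[0,\infty)$. Put $|h|_1=\sup_{\bar R}(|h|+|h'|)$. Statements about rows also hold for columns.

### B.1 Regular Designs

Let $\mu_N,\nu_J$ be the empirical laws of the true positions. Call the design *regular* if the positions lie in $U$ and $V$, all $r_{ij}$ are positive, and
$$
|\nu_J(A)-\nu(A)|\le C_0\{\delta\sqrt{\nu(A)}+\delta^2\}\tag{8}
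$$
for every intersection $A$ of two closed balls, with the same bound for $\mu_N$ and $\mu$.

For a class of finite VC dimension and a sample of size $n$, the relative deviation inequality gives (8), with $\sqrt{\log n/n}$ in place of $\delta$, with probability at least $1-1/n$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). So the design is regular with probability tending to one. The rest of this appendix is deterministic and concerns regular designs.

A compactly supported Lipschitz function on $[0,\infty)$ satisfies $k(|x-z|)=-\int k'(r)1\{|x-z|\le r\}\,dr$. Thus (8) gives
$$
\Big|\int k_1(|x-z|)\,k_2(|x'-z|)\,d(\nu_J-\nu)(z)\Big|\le C\delta\,\|k_1'\|_{L^1}\|k_2'\|_{L^1}.\tag{9}
$$
By radial mollification, the functions $k_2(|x'-\cdot|)$ span a dense subspace of $C(\bar V)$. Hence $\nu_J\to\nu$ weakly along regular designs. Also, by (8), a spherical shell of width $\eta$ centered in $\bar U$ has $\nu_J$-mass at most $C(\eta+\delta)$.

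**Lemma 4.** *Let $k$ have a bounded Lipschitz constant and support in a fixed compact subset of $R$. Put $\|k\|_*^2=\int k(r)^2r^{K-1}dr$. Then*
$$
\|k\|_*\le C\{\|k(r_{ij})\|+\delta\},\qquad \sup_x\int k(|x-z|)^2d\nu_J(z)\le C(\|k\|_*+\delta)^2.
$$

*Proof.* Apply the integral representation to $k^2$ and use (8). Uniformly in $x$,
$$
\Big|\int k(|x-z|)^2d(\nu_J-\nu)\Big|\le C\int|k|(\delta r^{K/2}+\delta^2)\,dr\le C\delta(\|k\|_*+\delta).
$$
The integral under $\nu$ is at most $C\|k\|_*^2$, which proves the second claim.

Using the display in each variable shows that $\|k(r_{ij})\|^2$ differs from $\iint k^2\,d\mu\, d\nu$ by at most $C\delta(\|k\|_*+\delta)$. The density of $x-z$ is continuous and positive on $U-V$. Hence the density of $|x-z|$ is at least $cr^{K-1}$ on the given compact set. So $\iint k^2\,d\mu\, d\nu\ge c\|k\|_*^2$, and the first claim follows. ∎

### B.2 Single Rows and Linearization

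**Lemma 5.** *Fix $B_1$ and an open ball $V_0\subset V$. There are $c,\eta_0>0$ such that the following holds for large $J$. If $g\in\mathcal G(B_1)$, $|h|_1\le\eta_0$, and $\xi,\xi^\circ\in\Xi(B_1)$ with $x^\circ\in\bar U$, then*
$$
\int_{V_0}\{\alpha-\alpha^\circ-G(x-z)+G(x^\circ-z)\}^2d\nu_J(z)\ge c|\xi-\xi^\circ|^2.
$$

*Proof.* Otherwise there is a sequence with $J\to\infty$, $|h|_1\to0$ and $\xi\neq\xi^\circ$, along which the left side is $o(|\xi-\xi^\circ|^2)$. Pass to a subsequence on which $\xi$, $\xi^\circ$ and the direction of $\xi-\xi^\circ$ converge, and $g\to\tilde g$ locally in $C^1$. Then $\tilde g=g^*$ on $\bar R$.

If the limits of $\xi$ and $\xi^\circ$ differ, they satisfy $\tilde g(|x-z|)=g^*(|x^\circ-z|)+\alpha-\alpha^\circ$ on $V_0$. Lemma 1(b) gives $x=x^\circ$, and then $\alpha=\alpha^\circ$. This is a contradiction.

If the limits agree, restrict to a ball in $V_0$ away from the limit of $x^\circ$. There the integrand divided by $|\xi-\xi^\circ|^2$ converges uniformly to $(\Lambda(x^\circ,z)\cdot\mathsf u)^2$ for a unit vector $\mathsf u$. This limit must vanish, contrary to Lemma 1(a). ∎

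Write $\Delta=M(\omega)-M^*$, and define its linear parts by
$$
\Delta^1_{ij}=\Lambda(x_i^*,z_j^*)\cdot(\xi_i-\xi_i^*),\qquad \Delta^2_{ij}=\Lambda(z_j^*,x_i^*)\cdot(\zeta_j-\zeta_j^*),\qquad \Delta^3_{ij}=-h(r_{ij}).
$$
Letting $\xi\to\xi^\circ$ in Lemma 5, with $g=g^*$, gives
$$
\|\Delta^1\|+\|\Delta^2\|+\|\Delta^3\|\asymp\mathcal D(\omega).\tag{10}
$$

**Lemma 6.** *Consider a sequence with $J\to\infty$, $\omega\in\Omega(B_1)$ and $\mathcal D(\omega)\to0$. Then $|h|_1\to0$. Choose $\eta\to0$ with $\eta\gg\mathcal D(\omega)+|h|_1+\delta$. Call row $i$ far if $|\xi_i-\xi_i^*|>\eta$, and similarly for columns. Put*
$$\mathcal D_{\rm far}=\|(\xi-\xi^*)1_{\rm far}\|+\|(\zeta-\zeta^*)1_{\rm far}\|.$$

*(a) Every far row has $\|\Delta_{i\cdot}\|\ge c|\xi_i-\xi_i^*|$. After $\xi_i$ is reset to $\xi_i^*$, this row norm is $o(\eta)$, uniformly in $i$.*

*(b) $\|\Delta-\Delta^1-\Delta^2-\Delta^3\|\le o(\mathcal D(\omega))+C\mathcal D_{\rm far}$.*

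*Proof.* Every $C^1$ limit point of $h$ has $\iint h^2\,d\mu\,d\nu=0$, and so vanishes on $\bar R$. This gives $|h|_1\to0$.

(a) Take $\xi^\circ=\xi_i^*$ in Lemma 5. The entry $\Delta_{ij}$ differs from the expression in braces there, evaluated at $z_j^*$, by at most $C|\zeta_j-\zeta_j^*|+|h|_1$. These differences have row norm $o(\eta)$. Both assertions follow.

(b) Put $d_{ij}=|\xi_i-\xi_i^*|+|\zeta_j-\zeta_j^*|$. The remainder is always at most $Cd_{ij}$. Pairs involving a far object therefore contribute at most $C\mathcal D_{\rm far}$.

Pairs with $r_{ij}\le\sqrt\eta$ form a uniformly $o(1)$ fraction of each row and column. They contribute $o(\mathcal D(\omega))$.

For the remaining pairs, the Hessian of $G^*$ is $O(\eta^{-1/2})$ on the relevant segment, and $|h'|\le|h|_1+C\eta$ on the relevant distances. The remainder is then at most $C(\sqrt\eta+|h|_1)d_{ij}$. ∎

### B.3 Proof of Theorem 3

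It suffices to prove the following. Every sequence of regular designs with $J\to\infty$ and parameters $\omega\in\Omega(B_1)$ has a subsequence on which $\mathcal D(\gamma\omega)=O(e(\omega)+\delta)$ for a convergent sequence $\gamma$ in $\Gamma$. Indeed, if the theorem failed, letting $C\to\infty$ and exhausting $\Gamma$ by compact sets would give a sequence with no such subsequence. We may assume $e(\omega)\to0$, since otherwise the identity works along a subsequence.

**Step 1: global alignment.** Pass to a subsequence on which the empirical laws of $(x_i^*,x_i,\alpha_i-\alpha_i^*)$ and $(z_j^*,z_j,\beta_j-\beta_j^*)$ converge to $\pi$ and $\pi'$, and $g\to\tilde g$ locally in $C^4$. Since $e(\omega)\to0$, continuity gives
$$
\tilde g(|\tilde x-\tilde z|)=g^*(|x-z|)+a+b
$$
for all $(x,\tilde x,a)\in\operatorname{supp}\pi$ and $(z,\tilde z,b)\in\operatorname{supp}\pi'$.

These compact supports project onto $\bar U$ and $\bar V$. Select one support point above each $x$ and each $z$. By Theorem 1(a) and Lemma 1(c), the selections are $(x,Tx,a_0)$ and $(z,Tz,b_0)$ for one similarity and two constants. Moreover $\tilde g(\lambda r)=g^*(r)+a_0+b_0$ on $\bar R$.

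Changing one selection while fixing the other cannot change $T$, $a_0$ or $b_0$. So these are the only support points. Apply $(T^{-1},-a_0,-b_0)$ to $\omega$ and enlarge $B_1$. We now have $\mathcal D(\omega)\to0$.

**Step 2: normalization.** Reset the far rows, and then the far columns, to their true values. By Lemma 6(a), this does not increase $e$, and it moves the parameters by $O(e)$ in root mean square. It suffices to treat the new parameter, whose row and column errors tend to zero uniformly.

Apply the similarity minimizing $\|Tx-x^*\|$, and the shifts that center $\alpha-\alpha^*$ and $\beta-\beta^*$. This group element tends to the identity, because $\mu$ has nonsingular covariance. By stationarity, the resulting positions satisfy $\langle x-x^*,\mathsf s(x)\rangle=0$ for every infinitesimal similarity $\mathsf s$. Hence
$$
\langle x-x^*,\mathsf s(x^*)\rangle=O(\|x-x^*\|^2).\tag{11}
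$$
Let $\epsilon=\mathcal D(\omega)\to0$ for this parameter. Suppose, for a contradiction, that $(e+\delta)/\epsilon\to0$ along a subsequence. Put $A^l=\Delta^l/\epsilon$. Choose $\eta$ in Lemma 6 so that no object is far. Then
$$
\|A^1+A^2+A^3\|\to0.\tag{12}
$$

**Step 3: the weak limits vanish.** Along a subsequence, the vector measures placing mass $(\xi_i-\xi_i^*)/(N\epsilon)$ at $x_i^*$ converge weakly. By Cauchy–Schwarz, the limit is $\mathsf u\,d\mu$ with $\mathsf u\in L^2(\mu)$. Define $\mathsf v\in L^2(\nu)$ similarly.

Let $\chi\in C_c^\infty(R\setminus\{0\})$. By Lemma 4 and $\delta=o(\epsilon)$, both $\|\chi h/\epsilon\|_*$ and the row and column norms of $(\chi h/\epsilon)(r_{ij})$ are bounded. Passing to a diagonal subsequence, $h/\epsilon$ converges weakly in $L^2_{\rm loc}(R\setminus\{0\})$ to some $k$.

We claim that, for $\varphi$ continuous on $\bar U\times\bar V$ off the diagonal,
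$$
\sup_{x\in\bar U}\Big|\int\frac{\chi h}{\epsilon}(|x-z|)\,\varphi(x,z)\,d\nu_J-\int(\chi k)(|x-z|)\,\varphi(x,z)\,d\nu\Big|\to0.\tag{13}
$$
Because of the cutoff, we may take $\varphi$ continuous everywhere. For $\varphi=\varphi_1(x)k_2(|x'-z|)$, inequality (9) lets us replace $\nu_J$ by $\nu$ at cost $O(\delta/\epsilon)=o(1)$. Uniform approximation and Lemma 4 extend this replacement to general $\varphi$.

Now write $p_\nu$ for the density of $\nu$. The functions $w\mapsto\varphi(x,x-w)p_\nu(x-w)$, $x\in\bar U$, form a compact subset of $L^2(\mathbb R^K)$. Weak convergence is uniform on compact sets, which proves (13).

Multiply the array in (12) by $\chi(r_{ij})\varphi(x_i^*,z_j^*)$ and average. In the limit we obtain (7) on $U\times V$. Lemma 3 applies. By (11), its infinitesimal similarity is orthogonal to itself in $L^2(\mu)$, and so is zero. Centering gives $a=b=0$. Thus $\mathsf u=\mathsf v=0$ and $k=0$.

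**Step 4: the three parts become orthogonal.** Fix $\theta>0$. Take $0\le\chi\le1$ equal to one on $R$ except within $\theta$ of its endpoints, and let $\chi$ also denote the array $\chi(r_{ij})$. The shell bound gives
$$
\|(1-\chi)A^1\|^2+\|(1-\chi)A^2\|^2\le C(\theta+\delta).
$$
Next, $\langle\chi A^1,A^2\rangle$ is the integral of a continuous function against the product of two bounded vector measures that converge weakly to zero. It therefore tends to zero.

Finally, (13) with $k=0$ and $\varphi$ a coordinate of $\Lambda$ gives $\langle A^1,\chi A^3\rangle\to0$. Symmetrically, $\langle A^2,\chi A^3\rangle\to0$.

Letting $\theta\to0$ shows that all three cross products tend to zero. By (12), each $\|A^l\|\to0$. This contradicts (10). ∎

## Appendix C. Proofs for Configuration Recovery

### C.1 Noise and Initialization

Put $\mathcal X(\omega)=L(\omega)-L(\omega^*)$. Then $\mathcal X=\mathcal B-\langle\varepsilon,\Delta\rangle$, where
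$$
\mathcal B(\omega)=\frac1{NJ}\sum_{i,j}\{F(m_{ij})-F(m^*_{ij})-f(m^*_{ij})\Delta_{ij}\}.
$$
On bounded parameter sets each summand is comparable to $\Delta_{ij}^2$, so $\mathcal B\asymp e^2$.

We use Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2). For fixed bounded weights $w_l$ and independent, centered, uniformly sub-exponential $\varepsilon_l$,
$$
\Pr\Big\{\Big|\sum_l w_l\varepsilon_l\Big|>C\Big(\sqrt{t\textstyle\sum_l w_l^2}+t\Big)\Big\}\le2e^{-t}.\tag{14}
$$

**Lemma 7.** *With probability tending to one, $\|y\|\le C$ and $|\mathcal X-\mathcal B|\le C\delta(e+\delta)$ on $\Omega(B')$.*

*Proof.* Chebyshev's inequality gives $\|\varepsilon\|\le C$ with probability tending to one. By Remark 2, the signal matrices have a max-norm $1/J$-net with log-cardinality $O(N\log J)$. Apply (14) on this net with $t$ a large multiple of $N\log J$. Approximation by the net costs $O(1/J)=O(\delta^2)$. ∎

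**Lemma 8.** *The initializer satisfies $\mathcal X(\omega_0)\le o_p(1)$.*

*Proof.* Condition on the data and $\omega^*$. Let $L_i(\xi)$ be the average loss of row $i$ over all columns, using $\zeta^*$ and $g^*$. Let $\hat L_i$ be the average over the drawn columns. For fixed $\xi$, it is unbiased for $L_i$, with variance at most $C(1+\|y_{i\cdot}\|)^2/\ell$. A net of mesh $s$ and Lipschitz continuity give
$$
\mathbb E\sup_{\Xi(B)}|\hat L_i-L_i|\le C(1+\|y_{i\cdot}\|)(s+s^{-K-1}\ell^{-1/2}).
$$
The last factor tends to zero if $s\to0$ slowly.

Consider the enumerated assignment nearest to $g^*$ and to the true parameters of the drawn columns. Rounding changes the averaged losses by $O_p(1/\ell)$. Its fitted rows thus satisfy $L(\hat\xi,\zeta^*,g^*)\le L(\omega^*)+o_p(1)$. After the columns are fitted, the loss exceeds this by at most $O_p(1/\ell)$. The selected candidate is no worse. ∎

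### C.2 Convergence of Block Descent

**Lemma 9.** *Fix $B_1\ge B$ and $C_1$. There are $c,\epsilon_0>0$ such that the following holds for regular designs and large $J$. Suppose $\omega\in\Omega(B_1)$, $0<e(\omega)\le\epsilon_0$ and $\mathcal D(\omega)\le C_1e(\omega)$. Then some $\omega'$ has $\mathcal B(\omega')\le(1-c)\mathcal B(\omega)$, where $\omega'$ is obtained by moving the components of one block along the segments toward their true values.*

*Proof.* Otherwise there is a sequence with $J\to\infty$ and $e\to0$ along which the best such move decreases $\mathcal B$ by $o(e^2)$.

By Lemma 6(a), resetting the far rows decreases $\mathcal B$ by at least $c\|(\xi-\xi^*)1_{\rm far}\|^2$. The same holds for columns. Hence $\mathcal D_{\rm far}=o(e)$, and Lemma 6(b) gives $\Delta=\Delta^1+\Delta^2+\Delta^3+o(e)$ in norm.

Put $W=f(M)-f(M^*)$. Then $\|W\|\le Ce$ and $\langle W,\Delta\rangle\ge c_fe^2$ for a constant $c_f>0$. Along a subsequence, some fixed $l$ has $\langle W,\Delta^l\rangle\ge c_fe^2/4$. By (10), $\|\Delta^l\|\le Ce$.

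Move block $l$ a fixed fraction $t$ toward the truth. Lemma 6(b) also applies to the moved point, whose signal error is therefore $\Delta-t\Delta^l+o(e)$. Taylor's theorem gives
$$
\mathcal B(\omega')\le\mathcal B(\omega)-tc_fe^2/4+Ct^2e^2+o(e^2).
$$
For small fixed $t$, this is a contradiction. ∎

Let $\Gamma_1$ be a compact neighborhood of $\Gamma(B)$. The requirement on $B'\ge B$ in Theorem 4 is
$$
\gamma^{-1}\Omega(B)\subset\Omega(B')\qquad\text{for all }\gamma\in\Gamma_1.\tag{15}
$$
This holds for every sufficiently large constant $B'$.

**Lemma 10.** *With probability tending to one, the output $\hat\omega$ of Algorithm 1 satisfies $\mathcal D(\gamma\hat\omega)\le C\delta$ for some $\gamma\in\Gamma_1$.*

*Proof.* Write $e_t$ and $\mathcal X_t$ for the values at $\omega_t$. By Lemma 7, for each fixed $\theta>0$,
$$
|\mathcal X-\mathcal B|\le\theta\mathcal B+C_\theta\delta^2.\tag{16}
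$$
The sequence $\mathcal X_t$ is nonincreasing. So Lemma 8 gives $|\mathcal X_0|+\max_te_t=o_p(1)$.

Theorem 3 supplies $\gamma_0\in\Gamma(B)$ and $\gamma_t\in\Gamma(B')$, $t\ge1$, with $\mathcal D(\gamma_t\omega_t)\le C(e_t+\delta)$. Consecutive iterates share two blocks, at least one of which contains positions. Both $\gamma_t$ and $\gamma_{t+1}$ align the shared blocks with the truth. Since the true positions have nondegenerate covariance, their similarities differ by $O(e_t+e_{t+1}+\delta)$. A shared row block, column block or kernel gives the same bound for the change in $c_1$, $c_2$ or $c_1+c_2$, respectively. Hence
$$
|\gamma_{t+1}-\gamma_t|\le C(e_t+e_{t+1}+\delta).\tag{17}
$$

Suppose $\gamma_t\in\Gamma_1$. If $e_t\ge\delta$, apply Lemma 9 to $\gamma_t\omega_t$ and transform back. The group acts affinely on each component, so the resulting move lies in $\Omega(B')$ by (15) and convexity. The algorithm does at least as well, up to $O(1/J)$. Using (16) with small $\theta$,
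$$
\mathcal X_{t+1}\le(1-c/2)\mathcal X_t+C\delta^2.
$$
If $e_t<\delta$, the same inequality holds because $|\mathcal X_t|\le C\delta^2$.

Up to and including the first exit of $\gamma_t$ from $\Gamma_1$, we thus have
$$e_t^2\le C\{(1-c/2)^t|\mathcal X_0|+\delta^2\}.$$
By (17), the total movement of $\gamma_t$ up to that time is at most $C(|\mathcal X_0|^{1/2}+\delta\log^2J)=o_p(1)$. So no exit occurs, with probability tending to one. After $\lceil\log^2J\rceil$ steps, $e_t\le C\delta$. ∎

### C.3 Proof of Theorem 4

The running time follows from Remark 2. With probability tending to one, all five groups satisfy (8). Apply Lemma 10 to the training block, and use its $\gamma=(T,c_1,c_2)$ to express all estimates in the true coordinates. Put $h=\hat g-g^*$. By Lemma 6, $|h|_1\to0$.

It suffices to prove the following claim. If the estimates on a group $S$ have root mean square error $O(\delta)$, then locating another group from $S$, with unused responses, gives maximal error $O(\delta)$ with probability tending to one. Five applications prove the theorem. We treat rows located from columns.

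**The core.** Let $\Sigma$ be the covariance of $\nu$, and $d$ the distance from its mean to $\partial V$. A variable with values in $[a,b]$ and mean $m$ has variance at most $(b-m)(m-a)$. Applying this along the normal to the nearest supporting hyperplane gives $d\ge\lambda_{\min}(\Sigma)/\operatorname{diam}V$.

Let $\lambda$ be the scale of $T$. By (15), $\operatorname{diam}V\le2B'\lambda$. In true coordinates the core has radius $\lambda_{\min}(\Sigma)/(4B'\lambda)+o(1)$. This is bounded away from zero and is at most $d/2+o(1)$. Its center converges to the mean of $\nu$.

There are therefore a fixed open ball $V_0$ and a fixed closed ball $V_1\subset V$ such that
$$
z_j^*\in V_0\ \Longrightarrow\ j\in\mathcal C\ \Longrightarrow\ z_j^*\in V_1,
$$
except for columns whose error exceeds a fixed constant. By Markov's inequality, those form an $O(\delta^2)$ fraction of $S$.

**The signal.** Define
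$$
e_i(\xi)^2=\frac1{|S|}\sum_{j\in\mathcal C}\{\alpha+\hat\beta_j-\hat g(|x-\hat z_j|)-m^*_{ij}\}^2.
$$
Since $V$ is open, $\bar U-V_1\subset U-V$. The distances between $\bar U$ and $V_1$ thus form a compact subset of $R$. Take a smooth cutoff $\chi$ with compact support in $R$ that equals one on this subset.

Apply the first inequality of Lemma 4 to $\chi h$ on the training block, and the second on $S$. This gives
$$
\sup_{x\in\bar U}\frac1{|S|}\sum_{j\in S:\,z_j^*\in V_1}h(|x-z_j^*|)^2\le C\delta^2.
$$
Together with the description of the core and Lemma 5, we obtain, uniformly in $i$ and $\xi$,
$$
e_i(\xi_i^*)\le C\delta,\qquad e_i(\xi)\ge c|\xi-\xi_i^*|-C\delta.\tag{18}
$$

**The noise.** Condition on $\omega^*$ and on all previously used data and randomness. There are $J^{O(1)}$ pairs of a row and a net point, and $|S|\ge cJ$. Apply (14) with $t$ a large multiple of $\log J$. Simultaneously for all these pairs, the noise term of the row loss, normalized by $|S|$, is at most $C\delta\{e_i(\xi)+\delta\}$ in absolute value.

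By (15), some net point is within $O(1/J)$ of $\xi_i^*$. Comparing $\hat\xi_i$ with that point gives
$$c\,e_i(\hat\xi_i)^2\le C\delta\, e_i(\hat\xi_i)+C\delta^2.$$
So $e_i(\hat\xi_i)\le C\delta$, and (18) yields $\max_i|\hat\xi_i-\xi_i^*|\le C\delta$. ∎

### C.4 Proof of Theorem 5

Put $\epsilon=c\delta$. Suppose $d_s<\epsilon$, as witnessed by a similarity $T$. Let $A$ be the least-squares affine map from the $\hat z_j$ to the known $z_j^*$. Then $\|A\hat z-T\hat z\|\le2\epsilon$.

With probability tending to one, the true column positions have covariance bounded below, and then so do the $T\hat z_j$. Hence $AT^{-1}$ is within $O(\epsilon)$ of the identity, and
$$\max_i|A\hat x_i-x_i^*|\le C_2\epsilon$$
for a constant $C_2$ independent of $c$. It suffices to show that no estimator attains this unaligned accuracy with nonvanishing probability.

Let $w=3C_2\epsilon$. Cut a fixed closed cube in $U$ into parallel slabs of width $w$, and pair adjacent slabs by translation, discarding the remainder. For each row in a paired slab, reveal the unordered pair formed by its position and its translate. Reveal all other row positions exactly. With probability tending to one, at least $c'N$ rows remain undetermined.

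Given this information, those rows are independent binary testing problems with bounded prior odds. Accuracy $C_2\epsilon$ would solve all of them. The signal is bounded and Lipschitz in the position. So in each problem the Kullback–Leibler divergence is at most $CJw^2\le\frac12\log J$ when $c$ is small.

The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6) bounds each Bayes error below by $c''J^{-1/2}$. By independence, the optimal probability of solving all the problems is the product of the individual optimal probabilities. It is at most $(1-c''J^{-1/2})^{c'N}$, which tends to zero because $N\ge J$. ∎
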